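# Hyperedge Size Determines the Optimal Rate of Regularization Learning on Hypergraphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much is gained by replacing a graph with a hypergraph in regularized regression on a point cloud. Take $n$ random points on the $d$-dimensional torus and an $s$-Hölder target. Consider all sums of convex penalties on local hyperedges with at most $r$ vertices, where hyperedges and penalties may depend arbitrarily on the points. For $r\ge3$, the best mean squared error is $n^{-\gamma+o(1)}$ with $\gamma=\min\{2s/(2s+d),\,2k/d\}$, where $k$ is the least integer such that $\binom{k+d}{d}\ge r$. A quadratic energy with at most $n$ hyperedges attains it. For graph Laplacians we find a different exact exponent, which stops improving at $s=2$. For $s\ge2$, submodular energies with hyperedges of size $n^{o(1)}$, such as hypergraph total variation, do no better than graphs. In semi-supervised learning with enough unlabeled data, hyperedges with three vertices attain the minimax rate for every $s$, while no graph or submodular energy does so for $s>2$.

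**Keywords:** hypergraph learning, higher-order regularization, minimax rates, graph Laplacians, submodularity, semi-supervised learning

## 1 Introduction

Graph-based learning estimates a function on a point cloud by penalizing its differences along edges. Hypergraph-based learning lets a single penalty involve many points. A basic question is whether this freedom improves the estimate, and how large the hyperedges must be before it does.

The question has mostly been studied one algorithm at a time. Several hypergraph Laplacians turn out to be graph Laplacians [1, 5]. Classical hypergraph energies have first-order continuum limits, as graph energies do [18, 19, 23]. Weihs, Bertozzi and Thorpe introduced Higher-Order Hypergraph Learning (HOHL), which has a higher-order limit [23], and bounded its error in supervised regression [24].

They also observed that the HOHL matrix is the Laplacian of a graph with signed weights. The same is true of every quadratic form that is unchanged by adding constants. What distinguishes a hypergraph energy is therefore the number of points that each of its *convex* terms must involve.

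In this paper we optimize over all local energies with a given hyperedge size $r$, in the regression model of [24]. The answer is governed by

$$k=k(r,d)=\min\Big\{j\ge1:\ \binom{j+d}{d}\ge r\Big\},\tag{1}$$

the highest order of a difference formula on $r$ points in general position. Up to factors $n^{o(1)}$, no convex energy has a root mean squared error below the $k$-th power of the point spacing. For $r\ge3$, this and the minimax bound are the only obstructions, even if the target has far more than $k$ derivatives. Graphs face further obstructions, which come from the maximum principle.

### 1.1 Contributions

1. **The optimal exponent for every size $r\ge3$.** We prove a lower bound for all local convex energies, valid for any data-driven regularization parameter, and match it with a sparse quadratic energy.

2. **The optimal exponent for graphs.** We find the best rate of Laplacian regularization over all weighted graphs. For $s\ge2$, submodular energies with hyperedges of size $n^{o(1)}$ have the same exponent.

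3. **Long-range hyperedges.** Even without locality, no fixed hyperedge size is minimax optimal for all $s$ and $d$.

4. **Semi-supervised learning.** With enough unlabeled points, triples are minimax optimal for every smoothness. No amount of unlabeled data achieves this for graphs.

### 1.2 Related works

The closest results are upper bounds for particular estimators. For smooth targets, the $p$-th power of a graph Laplacian has squared error $n^{-2p/(d+4p)}$ up to logarithms, on graphs of polynomial degree [6]. The extension to HOHL is in [24]. These bounds never improve on $n^{-1/2}$. Laplacian smoothing is optimal, up to a logarithm, for first-order smoothness when $d\le4$ [8]; see [17] for grids. Projection onto Laplacian eigenvectors is optimal for higher smoothness [9]. Powers and spectral projections are computed from a graph, but as energies their terms involve a growing number of vertices. To our knowledge, the optimal rate as a function of hyperedge size was not known.

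Several ingredients have precedents. For quadratic forms, hyperedge size is the factor width of [2]. Penalties that compare a value with a linear combination of its neighbours, or that annihilate local polynomials, appear in [16, 11]. The idea that very sparse linear equations can simulate general ones is used in [12]; here, every auxiliary variable must also be an accurate estimate at its own random location. The barrier $n^{-4/(4+d)}$ is classical for nonnegative kernels [22]. We transfer it to nonlinear estimators using the comparison principle of [21] and the integration by parts behind the van Trees inequality [7]. The trace estimate in our upper bound for graphs follows [17, 8].

## 2 Background

We write $\Omega=\mathbb R^d/\mathbb Z^d$, with distance $|x-y|$, and $\mathcal P_j$ for the polynomials of degree at most $j$ on $\mathbb R^d$. For $s>0$, the norm $\|g\|_{\mathrm C^s}$ is the sum of the sup norms of the derivatives of order at most $\lceil s\rceil-1$ and the $(s-\lceil s\rceil+1)$-Hölder seminorms of those of top order. *With high probability* means with probability tending to one.

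### 2.1 Random point clouds

Let $x_1,x_2,\dots$ be independent samples from a density on $\Omega$ that lies between two positive constants. Put $\delta_n=C_0(\log n/n)^{1/d}$ with $C_0$ large. Chernoff's inequality on a grid of cubes shows that the event $\mathcal X_n$ on which

$$c\,nt^d\le\#\{i\le n:\ x_i\in B(x,t)\}\le C\,nt^d\qquad\text{for all }x\in\Omega,\ \delta_n\le t\le1\tag{2}$$

holds with high probability.

### 2.2 Three classical estimates

**Theorem 2.1** (Sublevel sets [4]). If $P$ is a nonzero polynomial of degree at most $q$ on $\mathbb R^l$, then $\{z\in[-1,1]^l:|P(z)|\le\eta\}$ has volume at most $C(P,q)\eta^{1/q}$.

**Theorem 2.2** (Sign patterns; Warren, Pollack–Roy [14, Theorem 6.2.1]). If $J\ge l\ge2$, then $J$ polynomials of degree at most $q$ on $\mathbb R^l$ take at most $(50qJ/l)^l$ sign patterns in $\{-1,0,1\}^J$.

**Theorem 2.3** (Square function [3]). There is an absolute constant $C$ such that every real martingale $0=Y_0,\dots,Y_J$ and every $\lambda>0$ satisfy
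$$\mathbb P\Big(\sum_j(Y_j-Y_{j-1})^2>\lambda^2\Big)\le C\,\mathbb E|Y_J|/\lambda .$$

## 3 Main results

### 3.1 Hypergraph energies

Let $\Omega_n=\{x_i\}_{i=1}^n$, and identify functions on $\Omega_n$ with vectors in $\mathbb R^n$. An *energy* is a finite sum

$$\mathcal E(v)=\sum_{e\in E}\phi_e(v|_e),$$

where each hyperedge $e$ is a subset of $\Omega_n$, and $\phi_e:\mathbb R^e\to[0,\infty)$ is convex and unchanged by adding a constant to its argument. We abbreviate $\phi_e(v|_e)$ to $\phi_e(v)$. The energy

- has *size* $r$ if every hyperedge has at most $r$ vertices;
- has *range* $\varepsilon$ if every hyperedge has diameter at most $\varepsilon$;
- is *quadratic* if every $\phi_e$ is a quadratic form;
- is *submodular* if $\phi_e(z\vee z')+\phi_e(z\wedge z')\le\phi_e(z)+\phi_e(z')$ for all $e,z,z'$, where $\vee$ and $\wedge$ are the coordinatewise maximum and minimum.

Quadratic energies of size 2 are the graph Laplacian energies $\sum w_{ij}(v_i-v_j)^2$ with $w_{ij}\ge0$. Every energy of size 2 is submodular. So are the pairwise-aggregation energies of [25] in the form studied in [23], the penalties $(\max_ev-\min_ev)^p$ with $p\ge1$ of [10, 19], and the Lovász extensions of the submodular cut functions of [13].

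HOHL with integer powers is quadratic. For example, $\langle v,\Delta^{2j}v\rangle=\sum_i(\Delta^jv)_i^2$ has the $j$-hop neighbourhoods as its hyperedges.

### 3.2 The learning problem

The first $m\le n$ points carry labels $y_i$. Write $\langle v,w\rangle_m=\frac1m\sum_{i\le m}v_iw_i$, with norm $\|\cdot\|_m$. For $\tau>0$, the estimator is

$$u=\operatorname*{argmin}_{v\in\mathbb R^n}\ \|v-y\|_m^2+\tau\,\mathcal E(v).\tag{3}$$

In the fully supervised case $m=n$, the minimizer exists and is unique. When $m<n$, we consider energies for which this holds for every $y$. The *risk* is

$$\operatorname{Risk}(\mathcal E,\tau)=\sup_{\|g\|_{\mathrm C^s}\le1}\mathbb E\,\|u-g\|_n^2,$$

where $g$ is the target in D.2 below and the expectation is over the noise only. The energy may depend in any way on $\Omega_n$ and on the parameters of the model, but not on the labels.

### 3.3 Assumptions

- **S.1** The feature space is the torus $\Omega$, with $d\ge1$.
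- **M.1** The probability measure $\mu$ has a density lying between two positive constants.
- **D.1** The points $x_i$ are independent samples from $\mu$.
- **D.2** The labels are $y_i=g(x_i)+\xi_i$. The $\xi_i$ are independent $N(0,\sigma^2)$ variables with $\sigma>0$, independent of the points.
- **L.1** The quantity $K_n=n\varepsilon_n^d$ satisfies $C_1\log n\le K_n\le n^{o(1)}$, where $C_1$ is a sufficiently large constant.

We assume S.1, M.1, D.1 and D.2 throughout. The density need not be continuous. Assumption L.1 expresses locality, since $K_n$ is the order of the number of points within range of a vertex. Constants depend only on $d,s,\sigma,r$ and the bounds on the density, and in Theorem 3.4 also on $\gamma$.

### 3.4 Main results

#### 3.4.1 Hyperedges with at least three vertices

**Theorem 3.1** (Optimal rate for a given size). Assume L.1. Let $m=n$, $s>0$, $r\ge3$ and $k=k(r,d)$. With high probability, the following hold.

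1. Every energy of size $r$ and range $\varepsilon_n$ satisfies
$$\operatorname{Risk}(\mathcal E,\tau)\ge c\Big(n^{-\frac{2s}{2s+d}}+K_n^{-C}n^{-\frac{2k}{d}}\Big).$$
Here $\tau$ may be any positive measurable function of the labels.

2. There is a quadratic energy of size $r$ and range $\varepsilon_n$, with at most $n$ hyperedges and bounded coefficients, such that for every $\tau\ge n^C$,
$$\operatorname{Risk}(\mathcal E,\tau)\le C\Big(n^{-\frac{2s}{2s+d}}+\Big(\frac{\log n}{n}\Big)^{\frac{2k}{d}}\Big).$$

The best risk is therefore $n^{-\gamma_r+o(1)}$, with

$$\gamma_r=\min\Big\{\frac{2s}{2s+d},\ \frac{2k(r,d)}{d}\Big\}.$$

In particular, non-quadratic penalties do not improve the exponent.

#### 3.4.2 Graphs and submodular energies

Put $\bar s=\min\{s,2\}$ and

$$\gamma_2=\frac{2\bar s}{2\bar s+d+(\bar s-1)_+(d-4)_+}.$$

For $s\ge2$ this equals $\min\{4/(4+d),\,2/d\}$.

**Theorem 3.2** (Optimal rate for graphs). Assume L.1, and let $m=n$ and $s>0$. With high probability, the following hold.

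1. Every graph Laplacian energy, of any range, has risk at least $c\,n^{-\gamma_2}$ for every $\tau>0$. Some graph Laplacian energy of range $\varepsilon_n$ has risk at most $C\,n^{-\gamma_2}(\log n)^2$ with $\tau=1$.

2. Every submodular energy, of any size $r$ and any range, satisfies, for every $\tau>0$,
$$\operatorname{Risk}(\mathcal E,\tau)\ge c\Big(n^{-\frac{2\bar s}{2\bar s+d}}+r^{-2}n^{-\frac2d}\Big),$$
with $c$ independent of $r$.

Submodular energies of size $n^{o(1)}$ thus have the same optimal exponent as graph Laplacians, except possibly when $d\ge5$ and $1<s<2$. Comparing $\gamma_r$ with $2s/(2s+d)$ gives the following.

**Corollary 3.3** (Smallest sufficient size). Under L.1, graph Laplacians can attain the minimax exponent if and only if $s\le1$, or $s\le2$ and $d\le4$. In all other cases, the smallest size at which a quadratic energy of range $\varepsilon_n$ attains it is
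$$\max\Big\{3,\ 1+\binom{k_*-1+d}{d}\Big\},\qquad k_*=\Big\lceil\frac{sd}{2s+d}\Big\rceil .$$

Table 1 lists some consequences. For $d\ge4$ and $s\ge2$, the exponent does not improve until hyperedges have $d+2$ vertices. In each dimension, one finite size is optimal for every $s$.

| $d$ | 1 | 2 | 3 | 4 | 5 | 6 | 10 |
|---|---|---|---|---|---|---|---|
| Best exponent for graphs, $s\ge2$ | 4/5 | 2/3 | 4/7 | 1/2 | 2/5 | 1/3 | 1/5 |
| Smallest size that beats graphs for $s>2$ | 3 | 3 | 3 | 6 | 7 | 8 | 12 |
| Smallest size that is minimax for every $s$ | 3 | 3 | 5 | 6 | 22 | 29 | 1002 |

*Table 1: Graphs and local hypergraphs in the fully supervised problem.*

#### 3.4.3 Hyperedges of arbitrary range

**Theorem 3.4** (Lower bound without locality). Let $m=n$, $s>0$, $2\le r\le d+1$ and $\gamma>2(r-1)/(d-r+2)$. With high probability, every energy of size $r$ has risk at least $n^{-\gamma}$. Here $\tau$ may be any positive measurable function of the labels.

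Hence the minimax exponent requires $r-1\ge s(d+1)/(3s+d)$, whatever the range.

#### 3.4.4 Semi-supervised learning

**Theorem 3.5** (Unlabeled data and hyperedge size). Let $s>0$, $n\ge m$ and $m\to\infty$. With high probability, the following hold.

1. Every estimator has risk at least $c\,m^{-2s/(2s+d)}$.

2. For fixed $r\ge3$ and $k=k(r,d)$, some quadratic energy of size $r$ and range $C\delta_n$, with at most $n$ hyperedges and bounded coefficients, satisfies
$$\operatorname{Risk}(\mathcal E,\tau)\le C\Big(m^{-\frac{2s}{2s+d}}+\Big(\frac{\log n}{n}\Big)^{\frac{2k}{d}}\Big)\qquad\text{for all }\tau\ge n^C .$$

3. Every submodular energy, of any size and range, has risk at least $c\,m^{-4/(4+d)}$ for every $\tau>0$, with $c$ independent of the size.

In particular, triples are minimax optimal once $n/\log n\ge m^{sd/(2s+d)}$.

## 4 Proofs

The constants $C$ and $c$ may change from line to line. Apart from the explicit probability estimates, we work on $\mathcal X_n\cap\mathcal X_m$ with $m$ large. We often use the map

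$$F^\circ(x)=c\,\big(\cos2\pi x^{(a)},\ \sin2\pi x^{(a)}\big)_{a=1}^d\in\mathbb R^{2d},$$

where $x^{(a)}$ are the coordinates of $x$ and $c$ is chosen so that each component has $\mathrm C^s$ norm at most one. It is a bi-Lipschitz embedding of $\Omega$ into a sphere.

### 4.1 Lower bounds for convex energies

We first record the standard minimax bound [20, 22], conditionally on the points.

**Lemma 4.1** (Minimax bound). Every estimator has risk at least $c\,m^{-2s/(2s+d)}$.

*Proof.* Partition $\Omega$ into cubes $Q$ of side $h=1/\lceil m^{1/(2s+d)}\rceil$. Let $\varphi_Q$ be a fixed smooth bump rescaled to $Q$, with height $ch^s$, so that $g=\sum_Q\epsilon_Q\varphi_Q$ has $\|g\|_{\mathrm C^s}\le1$ for all signs $\epsilon_Q$. By (2),
$$\sum_{i\le m}\varphi_Q(x_i)^2\le C,\qquad\|\varphi_Q\|_n^2\ge ch^{2s+d}.$$
Take the signs independent and uniform. Each is observed with bounded signal-to-noise ratio, so $\mathbb E\operatorname{Var}(\epsilon_Q\mid y)\ge c$. The Bayes risk is $\sum_Q\|\varphi_Q\|_n^2\,\mathbb E\operatorname{Var}(\epsilon_Q\mid y)\ge ch^{2s}$. ∎

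The next lemma is the main tool. An accurate energy must be nearly flat along smooth functions. If smooth functions can imitate a small multiple of the noise on each hyperedge separately, then the energy is also nearly flat along the noise, and cannot remove it.

**Lemma 4.2** (Flat directions). Let $m=n$, and let $F=(f_1,\dots,f_D)$ with $\|f_a\|_{\mathrm C^s}\le1$. Let $\mathcal E$ be any energy and $\tau$ any positive measurable function of the labels. Put $b^2=\operatorname{Risk}(\mathcal E,\tau)$. There are $v_1,\dots,v_n\in\mathbb R^D$ with

$$\frac1n\sum_i|v_i-F(x_i)|^2\le Cb^2\tag{4}$$

such that the following hold for every $\theta\in(0,1]$ and every set $I$ of at least $n/2$ vertices.

(a) Suppose that $\big|\sum_{j\in e}\nu_jv_j\big|\ge\theta\sum_{j\in e\cap I}|\nu_j|$ for all $e\in E$ and all $\nu\in\mathbb R^e$ with $\sum_j\nu_j=0$. Then $b\ge c\theta$.

(b) Suppose that $\mathcal E$ is submodular of size $r$, and that $|v_i-v_j|_\infty\ge\theta$ for all $i\in I$ and $j\ne i$. Then $b\ge c\theta/r$.

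The constants depend only on $D$ and $\sigma$.

*Proof.* By Lemma 4.1, $b\ge n^{-1/2}$. We may assume $b\le1$, since otherwise $v_i=F(x_i)$ will do.

*Step 1: choice of the noise.* For $\omega=(a,\alpha,\beta)\in\{1,\dots,D\}\times\{\pm1\}^2$, let $u^\omega$ be the estimator for the labels $\alpha f_a+\beta\xi$, and put $\Delta^\omega=u^\omega-\alpha f_a$. By Markov's inequality and the law of large numbers, we can fix one vector $\xi$ such that
$$\|\Delta^\omega\|_n\le Cb\ \text{ for all }\omega,\qquad|\langle\xi,f_a\rangle_n|\le Cb\ \text{ for all }a,\qquad\|\xi\|_n\le2\sigma,$$
and $|\xi_i|\ge\sigma/4$ for at least $3n/4$ indices.

Write $\operatorname{avg}$ for the average over the $4D$ values of $\omega$, and define
$$\bar u=\operatorname{avg}u^\omega,\qquad v^a=\frac14\sum_{\alpha,\beta}\alpha\,u^{(a,\alpha,\beta)},\qquad v_i=(v_i^a)_{a=1}^D .$$
Then $\|\bar u\|_n\le Cb$ and $\|v^a-f_a\|_n\le Cb$, which gives (4).

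Call $z\in\mathbb R^n$ *flat on $e$* if
$$\phi_e(\bar u+z)+\phi_e(\bar u-z)\le2\operatorname{avg}\phi_e(u^\omega).$$
For $t\in[-1,1]^D$, put $z_t=D^{-1}\sum_at_av^a$. The vectors $\bar u\pm z_t=\operatorname{avg}\,(1\pm\alpha t_a)u^\omega$ are convex combinations of the $u^\omega$. Adding the two Jensen inequalities shows that $z_t$ is flat on every hyperedge.

*Step 2: the noise direction.* Let $\chi_i=\operatorname{sign}(\xi_i)\mathbf 1_I(i)$. We claim that if $0<\kappa\le1$ and $\kappa\chi$ is flat on every hyperedge, then $b\ge c\kappa$.

Summing over hyperedges gives $\operatorname{avg}\,[\mathcal E(\bar u+\beta\kappa\chi)-\mathcal E(u^\omega)]\le0$. So some $\omega$ satisfies $\mathcal E(z)\le\mathcal E(u^\omega)$ with $z=\bar u+\beta\kappa\chi$. The optimality condition for (3) is
$$2\langle y-u,z-u\rangle_n\le\tau\big(\mathcal E(z)-\mathcal E(u)\big).$$
Whatever value of $\tau$ was used for $u^\omega$, it follows that
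$$\big\langle\beta\xi-\Delta^\omega,\ \beta\kappa\chi+\bar u-\alpha f_a-\Delta^\omega\big\rangle_n\le0 .$$
One term of the expansion is $\kappa\langle\xi,\chi\rangle_n\ge\kappa\sigma/16$. All others are at most $Cb$ in absolute value. This proves the claim.

*Step 3: proof of (a).* Fix $e$. By hypothesis, the map $\sum_j\nu_jv_j\mapsto\theta\sum_j\nu_j\chi_j$, for $\nu\in\mathbb R^e$ with zero sum, is a well-defined linear functional of norm at most one on a subspace of $\mathbb R^D$. Represent it by a vector $t$ with $|t|\le1$. Then $t\cdot v_j-\theta\chi_j$ is constant for $j\in e$. Thus $\theta\chi/D$ differs from $z_t$ by a constant on $e$, and is flat on $e$. Apply Step 2.

*Step 4: proof of (b).* Fix $e$ and a subgradient $\psi$ of $\phi_e$ at $\bar u$. Its entries sum to zero. Put
$$H(z)=\phi_e(\bar u+z)-\phi_e(\bar u)-\psi\cdot z|_e,\qquad G=\operatorname{avg}\phi_e(u^\omega)-\phi_e(\bar u).$$
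Flatness on $e$ means $H(z)+H(-z)\le2G$. The function $H$ is nonnegative, convex, submodular, unchanged by adding constants, and zero at zero. In particular, $H(z\vee z')$ and $H(z\wedge z')$ are each at most $H(z)+H(z')$.

For $i\in I$, the separation hypothesis gives the identity
$$\frac\theta D\mathbf 1_{\{i\}}=0\vee\bigwedge_{a,\pm}\frac{\theta\pm(v^a-v^a_i)}{D}.$$
Since each $v^a/D$ is flat,
$$H(\theta\mathbf 1_{\{i\}}/D)\le\sum_{a,\pm}H(\pm v^a/D)\le2DG.$$
Negating the identity gives the same bound for $H(-\theta\mathbf 1_{\{i\}}/D)$.

Take $\kappa=\theta/(2D^2r)$. On $e$, each of $\pm\kappa\chi$ is a sum of at most $r$ of these spikes, each with weight $1/(2Dr)$. By convexity, $H(\pm\kappa\chi)\le G$. So $\kappa\chi$ is flat on $e$, and Step 2 applies. ∎

**Proposition 4.3** (Local energies). Assume L.1, and let $m=n$ and $k=k(r,d)$. With high probability, every energy of size $r$ and range $\varepsilon_n$, with any rule for $\tau$, has risk at least $c\,\varepsilon_n^{2k}K_n^{-2kr^2-1}$.

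*Proof.* Write $\varepsilon=\varepsilon_n$ and $K=K_n$. Let $F$ list the functions $c\cos2\pi j\cdot x$ and $c\sin2\pi j\cdot x$ for $j\in\mathbb Z^d$ with $|j|_\infty\le k$.

Take an $\varepsilon$-net of $\Omega$ with at most $C\varepsilon^{-d}$ points. Every hyperedge lies in $B(z,2\varepsilon)$ for some net point $z$. On this ball, use the chart
$$\Psi_z(x)=\frac1{4\pi\varepsilon}\big(\sin2\pi(x-z)^{(a)}\big)_{a=1}^d\in[-1,1]^d .$$
For small $\varepsilon$, it maps the restriction of $\mu$ to the ball to a measure with density at most $C\varepsilon^d$.

By (1), there are distinct monomials $p_1,\dots,p_r$ of degree at most $k$. For $l\le r$, the determinant $P_l(z_1,\dots,z_l)=\det(p_a(z_j))_{a,j\le l}$ is a nonzero polynomial of degree at most $kr$. Put $\eta=K^{-kr^2}$. Call a set of $l\le r$ samples *degenerate* if, for some net point $z$, it lies in $B(z,2\varepsilon)$ and $|P_l|\le\eta$ at its image under $\Psi_z$.

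By Theorem 2.1, the expected number of degenerate sets is at most
$$C\varepsilon^{-d}K^r\eta^{1/(kr)}=Cn/K .$$
So, with probability at least $1-C/K$, at most $n/4$ samples belong to a degenerate set. This event does not depend on the energy.

If a hyperedge $e\subset B(z,2\varepsilon)$ is not degenerate, Cramer's rule gives
$$\max_a\Big|\sum_{j\in e}\nu_j\,p_a(\Psi_z(x_j))\Big|\ge c\eta\sum_{j\in e}|\nu_j|\qquad\text{for all }\nu\in\mathbb R^e.$$
Each $\varepsilon^kp_a\circ\Psi_z$ is a linear combination of the components of $F$ with bounded coefficients. Hence

$$\Big|\sum_{j\in e}\nu_jF(x_j)\Big|\ge2\theta\sum_{j\in e}|\nu_j|,\qquad\theta=c\eta\varepsilon^k.\tag{5}$$

Take $b$ and $v_i$ from Lemma 4.2, and call $j$ *bad* if $|v_j-F(x_j)|>\theta$. By (4) and (2), at most $CKnb^2/\theta^2$ samples lie within $\varepsilon$ of a bad one. If this number exceeds $n/4$, then $b^2\ge c\theta^2/K$, as required.

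Otherwise, let $I$ be the set of samples that belong to no degenerate set and are not within $\varepsilon$ of a bad sample. Then $|I|\ge n/2$. A hyperedge that meets $I$ satisfies (5) and has no bad vertex. So the hypothesis of Lemma 4.2(a) holds, and $b\ge c\theta$. ∎

### 4.2 An optimal quadratic energy

Fix $r\ge3$ and $k=k(r,d)$. Put
$$p=\max\{k,\lceil s\rceil\},\qquad N=\dim\mathcal P_{k-1},\qquad M=\dim\mathcal P_p .$$
By (1), $N\le r-1$.

We want an energy whose null space is close to the piecewise polynomials of degree $p$. The values of such polynomials at $r$ generic points satisfy no linear relation. We therefore replace evaluation at each sample by a nearby linear functional, chosen so that exact relations do hold.

A *marked point* is a pair $(z,\Lambda)\in\mathbb R^d\times\mathcal P_p^*$ such that $\Lambda(P)=P(z)$ for all $P\in\mathcal P_{k-1}$. A *frame* is an $M$-tuple of marked points whose functionals form a basis of $\mathcal P_p^*$.

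A *step* takes some marked points $(z_j,\Lambda_j)$, called parents, and any position $z$. It returns $(z,\sum_jc_j\Lambda_j)$, according to the following rule.

- If $k\ge2$, there are $N$ parents, whose positions are unisolvent for $\mathcal P_{k-1}$. The coefficients are $c_j=\ell_j(z)$, where $\ell_j$ are the Lagrange polynomials of these positions.
- If $k=1$, there are two parents, and $c_1,c_2$ are any numbers with sum one.

In both cases there are at most $r-1$ parents, $\sum_jc_j=1$, and the output is a marked point.

**Lemma 4.4** (Reachability). Starting from any frame, every marked point is the output of a finite sequence of steps.

*Proof.* If $k=1$, the functionals of the frame form an affine basis of $\{\Lambda:\Lambda(1)=1\}$. Repeated affine combinations of two elements generate this whole space.

Let $k\ge2$. The functionals of the frame, restricted to $\mathcal P_{k-1}$, span its dual. So $N$ of the positions are unisolvent. One step from these parents gives a marked point $(z,\Lambda_z^0)$ for each $z$. The map $z\mapsto\Lambda^0_z$ is polynomial of degree at most $k-1$, and its values span a space of dimension at most $N$.

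Let $\mathcal W\subset\mathcal P_p^*$ be the annihilator of $\mathcal P_{k-1}$. Every marked point has the form $[z,w]:=(z,\Lambda^0_z+w)$ with $w\in\mathcal W$. Interpolation reproduces $\Lambda^0$, so a step sends parents $[z_j,w_j]$ to $[z,\sum_j\ell_j(z)w_j]$. All points $[z,0]$ are reachable.

Suppose that $[z_0,w]$ is reachable or belongs to the frame, and let $z\ne z_0$. Put $q=k-1\ge1$. Given a real number $t\ne q$, choose a simplex with vertex $z_0$ whose barycentric coordinate $\lambda$ at that vertex satisfies $q\lambda(z)=t$. The points of the simplex with all barycentric coordinates in $q^{-1}\mathbb Z$ are unisolvent for $\mathcal P_q$ [15]. The Lagrange polynomial of $z_0$ is
$$\binom{q\lambda}{q}=\prod_{j=0}^{q-1}\frac{q\lambda-j}{q-j}.$$
Use $w$ at $z_0$ and $0$ at the other nodes. This reaches $[z,\binom tq w]$.

The multipliers $\binom tq$ with $t\ne q$ include $[0,\infty)\setminus\{1\}$ and an interval of negative numbers. Every real number is a product of two of them. Passing through an intermediate position, we can therefore reach $[z,\alpha w]$ for all $z\in\mathbb R^d$ and $\alpha\in\mathbb R$.

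Hence the set $\mathcal W_0$ of those $w$ for which $[z,w]$ is reachable does not depend on $z$, and is closed under scalar multiplication. It is also closed under midpoints. To see this, use $w$ at one node and $w'$ at the others, and take $z$ with $\ell_1(z)=1/2$; such a point exists because $N\ge2$. So $\mathcal W_0$ is a subspace.

The functionals of the frame lie in $\operatorname{span}\{\Lambda_z^0\}+\mathcal W_0$ and span $\mathcal P_p^*$. Thus $\dim\mathcal W_0\ge M-N=\dim\mathcal W$. ∎

Steps can only be placed at sample points, so we need a version that tolerates errors in the positions. Fix $\zeta_1,\dots,\zeta_M\in(0,1)^d$, unisolvent for $\mathcal P_p$, with the first $N$ unisolvent for $\mathcal P_{k-1}$. Let $A^\circ$ be the frame that marks each $\zeta_j$ with evaluation at $\zeta_j$.

Let $\mathcal K$ be a compact neighbourhood of $A^\circ$ among $M$-tuples of marked points. Take it so small that its elements are frames whose first $N$ positions are unisolvent. Translation by $a$ sends $(z,\Lambda)$ to $(z+a,\ P\mapsto\Lambda(P(\cdot+a)))$, and commutes with steps.

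**Lemma 4.5** (Moving a frame). There are $\kappa\in(0,1)$ and $B<\infty$ with the following property. For each $A\in\mathcal K$ and each unit vector $a\in\mathbb Z^d$, there are $l\le B$ targets $z_1^*,\dots,z_l^*$ of norm at most $B$. For any positions $z_j$ with $|z_j-z_j^*|\le\kappa$, some sequence of $l$ steps starting from $A$, at the positions $z_1,\dots,z_l$, has its last $M$ outputs in $\mathcal K+a$. All its coefficients and functionals have norm at most $B$.

*Proof.* Fix $A$ and $a$. By Lemma 4.4, some sequence of steps from $A$ has $A^\circ+a$ as its last $M$ outputs. Take its positions as targets. Keep its choice of parents fixed, and also its coefficients if $k=1$.

Unisolvence is an open condition. So the coefficients and outputs remain defined, and vary continuously, when the initial frame and the positions are perturbed. Since $\mathcal K+a$ is a neighbourhood of $A^\circ+a$, the conclusion holds on a neighbourhood of $A$, for some $\kappa$ and $B$. Cover $\mathcal K$ by finitely many such neighbourhoods. ∎

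The targets depend on the actual frame $A$. Each move therefore corrects the errors of the previous one, and errors do not accumulate. We decrease $\kappa$ so that evaluations at points within $\kappa$ of the $\zeta_j$ form an element of $\mathcal K$.

**Proposition 4.6** (Upper bound). There is a quadratic energy of size $r$ and range $C\delta_n$, with at most $n$ hyperedges and bounded coefficients, such that for $\tau\ge n^{2p+4}$ the minimizer of (3) is unique and
$$\operatorname{Risk}(\mathcal E,\tau)\le C\big(m^{-2s/(2s+d)}+\delta_n^{2k}\big).$$

*Proof. Step 1: the hypergraph.* Partition $\Omega$ into cubes $Q$ of side $h=1/\lceil m^{1/(2s+d)}\rceil$. Since $h/\delta_n\to\infty$, we can partition each cube into cells of side $\delta\in[\delta_n/\kappa,\,2\delta_n/\kappa]$. Near $Q$, use coordinates in which its cells are $a+[0,1)^d$ with $a\in\{0,\dots,h/\delta-1\}^d$. Fix a spanning tree of these cells under face adjacency, rooted at $a=0$.

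First choose, for each cube, $M$ distinct *root samples* within $\kappa$ of $\zeta_1,\dots,\zeta_M$, and mark them with their evaluations. Then move along each tree using Lemma 4.5, placing every step at a sample that has not yet been used. This gives each cell $a$ a frame in $\mathcal K+a$.

An unused sample is always available. By (2), a ball of radius $\kappa$ in these coordinates contains at least $c\log n$ samples. Only boundedly many moves, from all cubes together, pass near this ball, and each uses at most $B$ samples.

Finally, obtain each remaining sample by one step from the first $N$ members of the frame of its own cell. If $k=1$, copy the first member.

Each sample $i$ is now assigned to one cube $Q(i)$, lies within $C\delta$ of it, and carries a functional $\Lambda_i$. Unless $i$ is a root sample, $\Lambda_i=\sum_jc_{ij}\Lambda_j$, where $j$ runs over its parents. Define

$$\mathcal E(v)=\sum_{i\text{ not a root sample}}\Big(v_i-\sum_jc_{ij}v_j\Big)^2 .$$

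This energy has size $r$, range $C\delta$ and bounded coefficients. A vector in its null space $V$ is determined by its values at the root samples. Therefore
$$V=\big\{(\Lambda_i(P_{Q(i)}))_{i\le n}:\ P_Q\in\mathcal P_p\text{ for each }Q\big\},\qquad\dim V=Mh^{-d}.$$

*Step 2: approximation.* The difference between $\Lambda_i$ and evaluation at $x_i$ vanishes on $\mathcal P_{k-1}$. It has bounded norm in the rescaled coordinates centred at the cell from whose frame $i$ was obtained. Expand $P$ at that cell and return to the original coordinates. With $Q=Q(i)$, this gives

$$|\Lambda_i(P)-P(x_i)|\le C\sum_{j=k}^p\delta^j\|\nabla^jP\|_{L^\infty(Q)}\le C(\delta/h)^k\|P\|_{L^\infty(Q)}.\tag{6}$$

Let $P_Q$ be the Taylor polynomial of $g$ of degree $\lceil s\rceil-1$ at the centre of $Q$. Its derivatives are bounded on $Q$. So the first inequality in (6) gives $g_V\in V$ with

$$\|g_V-g\|_\infty\le C(h^s+\delta^k).\tag{7}$$

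*Step 3: the labels control $V$.* Every $P\in\mathcal P_p$ satisfies $|P|\ge c\|P\|_{L^\infty(Q)}$ on some ball of radius $ch$ in the middle half of $Q$. This ball contains at least $cmh^d$ labeled samples, all assigned to $Q$. At most $Cnh^d$ samples are assigned to $Q$ in total. Since $\delta/h\to0$, (6) gives

$$\|v\|_n^2\le Ch^d\sum_Q\|P_Q\|^2_{L^\infty(Q)}\le C\|v\|_m^2\qquad\text{for }v\in V.\tag{8}$$

In particular, the quadratic part of (3) is positive definite, and the minimizer is unique.

*Step 4: stability.* Let $v\in\mathbb R^n$ and $\eta=\mathcal E(v)^{1/2}$. For each cell $a$ of $Q$, let $P_a\in\mathcal P_p$ solve $\Lambda_j(P_a)=v_j$ on the frame of $a$. Induction over at most $B$ steps gives $|v_i-\Lambda_i(P_a)|\le C\eta$ for every sample $i$ obtained from this frame in one move or in the final step.

If $a'$ is a child of $a$, this applies to the frame of $a'$. By compactness of $\mathcal K$, the rescaled coefficients of $P_{a'}-P_a$ at $a'$ are at most $C\eta$. The cube has at most $n$ cells, so $\|P_{a'}-P_a\|_{L^\infty(Q)}\le Cn^p\eta$. Summing along the tree and using (6), we obtain $|v_i-\Lambda_i(P_0)|\le Cn^{p+1}\eta$ for all $i$ assigned to $Q$. Hence

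$$\inf_{v'\in V}\|v-v'\|_\infty\le Cn^{p+1}\mathcal E(v)^{1/2}.\tag{9}$$

*Step 5: the risk.* Comparison with zero gives $\tau\mathcal E(u)\le\|y\|_m^2$. By (9), $u=u'+u''$ with $u'\in V$ and $\|u''\|_\infty\le C\|y\|_m/n$.

Let $\Pi$ be the least squares projection onto $V$ for $\|\cdot\|_m$. Optimality of $u$ in the directions of $V$ gives $u'=\Pi(y-u'')$. By (8),
$$\|u-g\|_n\le C\big(\|g-g_V\|_\infty+\|\Pi\xi\|_m+\|u''\|_\infty\big).$$
Since $\mathbb E\|\Pi\xi\|_m^2=\sigma^2Mh^{-d}/m$, the result follows from (7). ∎

**Proof of Theorem 3.1.** The first part follows from Lemma 4.1 and Proposition 4.3, because $\varepsilon_n\ge n^{-1/d}$. The second is Proposition 4.6 with $m=n$. Its range $C\delta_n$ is at most $\varepsilon_n$ when $C_1$ is large. ∎

### 4.3 Graphs and submodular energies

By (2), at most $Cn(mt^d+\log m)$ pairs $i\le n$, $j\le m$ satisfy $|x_i-x_j|\le t$. The Cauchy–Schwarz inequality therefore gives, for every $n\times m$ matrix $W$,

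$$\sum_{|x_i-x_j|\le t}W_{ij}\ge\frac n2\quad\Longrightarrow\quad\frac1n\sum_{i,j}W_{ij}^2\ge\frac{c}{mt^d+\log m}.\tag{10}$$

In the next three propositions, $\tau$ is a fixed number and $b^2$ denotes the risk.

**Proposition 4.7** (Saturation). Every submodular energy satisfies $b^2\ge c\,m^{-4/(4+d)}$.

*Proof.* Let $T(y)$ be the minimizer of (3), and let $\mathcal J_y$ be the objective. Suppose $y\le y'$, and put $u=T(y)$ and $u'=T(y')$. Submodularity and a coordinatewise comparison of the squares give
$$\mathcal J_y(u\wedge u')+\mathcal J_{y'}(u\vee u')\le\mathcal J_y(u)+\mathcal J_{y'}(u').$$
By uniqueness, $u\le u'$. The map $T$ also commutes with adding constants. So it is Lipschitz, and almost everywhere its Jacobian has nonnegative entries and row sums one.

Let $g=\vartheta\cdot F^\circ$, where $\vartheta$ is random with a smooth density $\pi$ of finite Fisher information. Take $\pi$ supported in a small ball, so that $\|g\|_{\mathrm C^s}\le1$. With expectations over $\vartheta$ and $\xi$, put
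$$W=\mathbb E\nabla T(y),\qquad\Delta_i=T_i(y)-g(x_i),\qquad b_i^2=\mathbb E\Delta_i^2 .$$
Then $\frac1n\sum_ib_i^2\le b^2$.

Integration by parts in $\xi$ gives $\sigma^2W_{ij}=\mathbb E[\xi_j\Delta_i]$. By Bessel's inequality, $\sigma^2\sum_jW_{ij}^2\le b_i^2$. Integration by parts in $\vartheta$ gives
$$\Big|\sum_jW_{ij}\big(F^\circ(x_j)-F^\circ(x_i)\big)\Big|=\big|\mathbb E[\Delta_i\nabla\log\pi(\vartheta)]\big|\le Cb_i .$$
Since $|F^\circ|$ is constant,
$$2F^\circ(x_i)\cdot\big(F^\circ(x_i)-F^\circ(x_j)\big)=|F^\circ(x_i)-F^\circ(x_j)|^2 .$$
It follows that $\frac1n\sum_{i,j}W_{ij}|x_i-x_j|^2\le Cb$. By Markov's inequality, (10) applies with $t=C\sqrt b$. Hence $b^2(mb^{d/2}+\log m)\ge c$, which proves the claim. ∎

**Proposition 4.8** (The spacing barrier). Let $m=n$. With high probability, every submodular energy of size $r$ satisfies $b\ge c\,n^{-1/d}/r$, with $c$ independent of $r$.

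*Proof.* Call a sample *isolated* if no other sample lies within $c_1n^{-1/d}$ of it. For small $c_1$, the expected number of isolated samples is at least $0.95n$. Moving one sample changes this number by at most a constant depending on $d$. By the bounded differences inequality, at least $0.9n$ samples are isolated with high probability.

Choose $\theta=cn^{-1/d}$ so that $|F^\circ(x_i)-F^\circ(x_j)|_\infty\ge3\theta$ whenever $i$ is isolated and $j\ne i$. Apply Lemma 4.2 with $F=F^\circ$. Call $j$ bad if $|v_j-F^\circ(x_j)|_\infty>\theta/2$, and good otherwise. If more than $n/5$ samples are bad, then (4) gives $b\ge c\theta$, and we are done.

Otherwise, note that $|v_i-v_j|_\infty\ge2\theta$ whenever $i\ne j$ are good and $i$ is isolated. So a bad $v_j$ is at distance less than $\theta$ from at most one good isolated $v_i$. Discard these indices $i$. At least $0.9n-2n/5=n/2$ good isolated samples remain, and Lemma 4.2(b) applies to them. ∎

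**Proposition 4.9** (Intermediate smoothness). Let $m=n$ and $1<s<2$. Every graph Laplacian energy satisfies $b^2\ge c\,n^{-2s/((d-2)s+4)}$.

*Proof.* We may assume $b\le1$. The estimator is $Sy$ with $S=(\mathrm{Id}+L)^{-1}$, where $L$ is a graph Laplacian. The bias–variance decomposition gives
$$\|(\mathrm{Id}-S)f\|_n\le b\|f\|_{\mathrm C^s},\qquad\sigma^2\operatorname{tr}S^2\le nb^2 .$$

Let $X_t$ be the Markov chain on $\Omega_n$ with generator $-L$, started from its stationary uniform distribution. Since $1-e^{-\lambda}\le2\lambda/(1+\lambda)$,
$$\mathbb E\big(f(X_1)-f(X_0)\big)^2=2\langle f,(\mathrm{Id}-e^{-L})f\rangle_n\le4b\|f\|_n\|f\|_{\mathrm C^s}.$$
Taking $f=\cos2\pi jx^{(a)}$ and $f=\sin2\pi jx^{(a)}$ gives
$$\mathbb E\big[1-\cos2\pi j(X_1-X_0)^{(a)}\big]\le C\min\{1,bj^s\}.$$
On the circle, $|t|=\frac2{\pi^2}\sum_{j\ge1\text{ odd}}j^{-2}(1-\cos2\pi jt)$. As $s>1$, summing gives $\mathbb E|X_1-X_0|\le Ch$, where $h=b^{1/s}\ge b$.

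Let $f$ be a component of $F^\circ$, and put $v=Sf$. Then $Lv=f-v$ has norm at most $b$. The martingale
$$Y_t=v(X_t)-v(X_0)+\int_0^tLv(X_{t'})\,dt'$$
has stationary increments. For $t\le1$ it satisfies $\mathbb E|Y_t-f(X_t)+f(X_0)|\le3b$. In particular, $\mathbb E|Y_1|\le Ch$.

Let $A$ be a large constant, and divide $[0,1]$ into $J=\lceil A^3h^2/b^2\rceil$ equal intervals. By Theorem 2.3, outside an event of probability $C/A$, the squared increments of $Y$ sum to at most $A^2h^2$. In that case, at most $J/A$ increments exceed $b$ in absolute value. By stationarity, $\mathbb P(|Y_{1/J}|>b)\le C/A$. Consequently,
$$\mathbb P\big(|f(X_{1/J})-f(X_0)|>(A+1)b\big)\le C/A .$$
Fix $A$ large enough for a union bound over the $2d$ components. We obtain $\mathbb P(|X_{1/J}-X_0|\le Cb)\ge1/2$.

Thus (10) applies to $W=e^{-L/J}$ with $t=Cb$. Since $e^{-\lambda/J}\le J/(1+\lambda)$,
$$\frac c{nb^d+\log n}\le\frac1n\operatorname{tr}W^2\le\frac{J^2}n\operatorname{tr}S^2\le Cb^{4/s-2}.$$
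As $4/s>2$, either $b\ge c(\log n)^{-C}$ or $nb^{d-2+4/s}\ge c$. Both imply the claim. ∎

**Proposition 4.10** (An optimal graph). Let $m=n$. Some graph Laplacian energy of range $C\delta_n$ has risk at most $Cn^{-\gamma_2}(\log n)^2$ with $\tau=1$.

*Proof.* Put $b=n^{-\gamma_2/2}$ and $h=b^{1/\bar s}$. Partition $\Omega$ into cubes of side $\ell\ge2\delta_n$, with $\ell\asym\max\{b^{1/\min\{s,1\}},\delta_n\}$.

Join two samples of the same cube, with weight $\Gamma$, if they are within $C\delta_n$. By (2), this connects each cube. For each pair of face-adjacent cubes, add one edge between them, of length at most $C\delta_n$ and weight $h^2\ell^{d-2}$.

As $\Gamma\to\infty$, the matrix of the estimator converges to
$$S=(\mathrm{Id}+h^2\mathsf M^{-1}\mathsf A)^{-1}\Pi .$$
Here $\Pi$ averages over cubes, and $\mathsf A$ is the positive semidefinite periodic finite-difference Laplacian of mesh $\ell$. The diagonal matrix $\mathsf M$ contains the numbers of samples in the cubes, divided by $n\ell^d$; these entries lie in $[c,C]$. The risk is continuous in the matrix, so it suffices to treat $S$, which is a symmetric contraction on $\mathbb R^n$.

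By the min–max principle, the eigenvalues of $\mathsf M^{-1}\mathsf A$ are comparable to those of $\mathsf A$. Hence
$$\operatorname{tr}S^2\le\sum_{j\in\mathbb Z^d,\ |j|_\infty\le1/\ell}(1+ch^2|j|^2)^{-2}\le C\big(h^{-d}+h^{-4}\ell^{4-d}\big)\log n .$$

Convolve $g$ with a smooth even mollifier at scale $h$. The result $g_h$ satisfies $\|g-g_h\|_\infty\le Ch^{\bar s}$ and $\|\nabla^2g_h\|_\infty\le Ch^{\bar s-2}$. Let $G$ equal, on each cube, the value of $g_h$ at its centre. Then
$$\|(\mathrm{Id}-S)g\|_n\le2\|g-G\|_\infty+Ch^2\|\mathsf AG\|_\infty\le C\big(\ell^{\min\{s,1\}}+h^{\bar s}\big).$$
The risk is therefore at most
$$C\Big(\ell^{2\min\{s,1\}}+b^2+\frac{\log n}n\big(h^{-d}+h^{-4}\ell^{4-d}\big)\Big).$$

If $s\le1$, then $\ell\asymp h$ and $n^{-1}h^{-d}=b^2$. If $s>1$, then $\gamma_2\le2/d$, so $cb\le\ell\le Cb\log n\le h$. For $d\le4$, the term $n^{-1}h^{-d}=b^2$ dominates the variance. For $d>4$, the dominant term is $n^{-1}h^{-4}\ell^{4-d}\le Cn^{-1}b^{4-d-4/\bar s}=Cb^2$. ∎

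**Proof of Theorem 3.2.** The second part follows from Lemma 4.1 and Propositions 4.7 and 4.8. With $r=2$, it gives the lower bound in the first part unless $d\ge5$ and $1<s<2$. That case is Proposition 4.9. The upper bound is Proposition 4.10. ∎

### 4.4 Hyperedges of arbitrary range

Without locality, a few inaccurate vertices can belong to every hyperedge and act as free auxiliary variables. We control them by counting sign patterns.

Fix $2\le r\le d+1$ and $\beta>(r-1)/(d-r+2)$, and put $t=n^{-\beta}$. Round $F^\circ(x)$ to a point $\tilde F(x)$ of a $t$-net $\mathcal N$ of $F^\circ(\Omega)$, where $|\mathcal N|\le Ct^{-d}$.

Let $Z$ be a finite list of points of $\mathbb R^{2d}$. Call the sample $i$ *$Z$-dependent* if $\tilde F(x_i)$ lies within $t'=(2r+1)t$ of the affine hull of at most $r-1$ points taken from $Z$ and $\{\tilde F(x_j):j\ne i\}$. We call these points its *witnesses*.

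**Lemma 4.11** (Few dependent samples). Let $0<a<1$ satisfy $2a\le\beta(d-r+2)-(r-1)$. With high probability, for every $q\in[n^{1-a},n]$ and every list $Z$ of length at most $q$, at most $Cq$ samples are $Z$-dependent.

*Proof.* By padding, assume that $q$ is an integer and that $Z$ has length $q$.

For a list $U$ of points, let $G(U)$ be the Gram determinant of its differences from the first point, with $G=1$ for a single point. If $G(U)>0$, the squared distance from $z$ to the affine hull of $U$ is $G(U,z)/G(U)$. Dependence is thus determined, for every possible sample, by the signs of
$$G(U)\qquad\text{and}\qquad G(U,z)-t'^2G(U).$$
Here $z\in\mathcal N$, and $U$ runs over lists of at most $r-1$ entries of $Z$ or points of $\mathcal N$. These are at most $n^C$ polynomials of degree at most $2r$ in the $2dq$ coordinates of $Z$. By Theorem 2.2, it suffices to treat $n^{C_2q}$ deterministic lists.

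Fix one such list. Suppose that $2rl$ samples are dependent, where $l\ge q$ is an integer. Join each of them to those of its witnesses that are among them. The resulting graph has average degree at most $2(r-1)$. By Turán's theorem, there are $l$ dependent samples none of which is a witness for another.

Fix these $l$ indices and their witnesses, and condition on all other samples. The $l$ dependence events are then independent. The intersection of a fixed ball with an affine space of dimension at most $r-2$ is covered by $Ct^{-(r-2)}$ balls of radius $t$. As $F^\circ$ is bi-Lipschitz, each event has probability at most $Ct^{d-r+2}$. A union bound over indices and witnesses gives the probability bound
$$\binom nl\big(Cn^{r-1}t^{d-r+2}\big)^l\le(Cn^{-a})^l .$$
Take $l$ to be a large constant multiple of $q$. The sum over the $n^{C_2q}$ lists is then at most $n^{-q}$. Summing over $q$ finishes the proof. ∎

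**Proof of Theorem 3.4.** Choose $\beta$ with $2\beta<\gamma$, and choose $a<\gamma-2\beta$ as in Lemma 4.11. Suppose that the risk satisfies $b^2<n^{-\gamma}$. Take $v_i$ from Lemma 4.2 with $F=F^\circ$.

By (4), the set $\mathcal B_0=\{j:|v_j-F^\circ(x_j)|>t\}$ has at most $n^{1-a}$ elements. Obtain $\mathcal B_{l+1}$ from $\mathcal B_l$ by adding all samples that are dependent for the list $(v_j)_{j\in\mathcal B_l}$. By Lemma 4.11, $|\mathcal B_r|\le Cn^{1-a}\le n/2$. Let $I$ be the complement of $\mathcal B_r$.

We claim that $|\sum_j\nu_jv_j|\ge t|\nu_i|$ whenever $i\in I$, $\sum_j\nu_j=0$, and $\nu$ has at most $r$ nonzero entries.

Suppose not. For $0\le l<r$, let $i_l$ maximize $|\nu_j|$ over $j\notin\mathcal B_l$. Then $|\nu_{i_l}|\ge|\nu_i|>0$. Divide the sum by $\nu_{i_l}$, and replace $v_j$ by $\tilde F(x_j)$ for each $j\notin\mathcal B_l$. The replacement changes the normalized sum by at most $2rt$. Hence $\tilde F(x_{i_l})$ lies within $(2r+1)t$ of an affine combination of the other points, and $i_l\in\mathcal B_{l+1}\setminus\mathcal B_l$. So $i_0,\dots,i_{r-1},i$ are $r+1$ distinct indices in the support of $\nu$, a contradiction.

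Lemma 4.2(a) now applies with $\theta=t/r$ and gives $b\ge cn^{-\beta}$. This contradicts $b^2<n^{-\gamma}$ for large $n$. ∎

### 4.5 Semi-supervised learning

**Proof of Theorem 3.5.** Lemma 4.1 and Propositions 4.6 and 4.7 were proved for all $m\le n$ on the event $\mathcal X_n\cap\mathcal X_m$. They give the three statements. ∎

## 5 Conclusion

Hyperedge size has an exact statistical value. Graph Laplacians are limited to the exponent $\gamma_2$, and for $s\ge2$ so are submodular energies of size $n^{o(1)}$. Local hyperedges with $r\ge3$ vertices reach $\min\{2s/(2s+d),\,2k(r,d)/d\}$, and no choice of convex penalties improves on this.

Several questions remain open. We do not know the exact exponent for long-range hyperedges, or for non-quadratic graph penalties when $d\ge5$ and $1<s<2$. Nor do we know the least amount of unlabeled data needed in Theorem 3.5. Finally, the energy of Section 4.2 was built to prove attainability: it uses the coordinates of the points, a polynomially large $\tau$, and constants obtained by compactness. A simpler energy with the same rate on an unknown manifold would be of practical interest.
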